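# COUNTING THE ROWS NEEDED TO PERTURB A QR FACTORIZATION IN ONE PASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avron, Ng and Toledo improve the conditioning of an unpivoted QR factorization by adding rows with a single nonzero. We ask how many rows are needed if each column must be perturbed or passed over before the next one is seen. Suppose that $A$ has $n$ columns, norm at most 1, and at most $k$ singular values below $1/\kappa$, where $\kappa>1$. When $k=1$, one row is enough in hindsight. Deterministic rules, however, face a sharp threshold at the fraction $((\kappa^2-1)/(\kappa^2+1))^2$ of all the columns. With any smaller fixed fraction, the worst-case condition number of $R$ is exponential in $n$. With any larger one, it is bounded independently of $n$ once $n$ is large. Randomization removes the dependence of the row count on $n$. For every $k$, an expected $O(k\kappa^2\log(k/\eta))$ rows give condition number $O(\kappa\sqrt{n+k\kappa^2})$ with failure probability at most $\eta\le 1/2$. For $\kappa\ge 6$ and sufficiently many columns, $\Omega(\kappa^2(k+\log(1/\eta)))$ rows are necessary in the worst case. The analysis assumes exact arithmetic.

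## 1. Introduction

This paper establishes limits on what can be achieved by perturbing a matrix while it is being factored. Avron, Ng and Toledo [1] append rows with a single nonzero to an ill-conditioned matrix $A$, and precondition LSQR with the $R$ factor of the enlarged matrix. They seek a well-conditioned $R$ with as few rows as possible. Their algorithm adds rows during the factorization, guided by a condition estimator. A second stage, introduced as a safeguard against estimator failures, adds more rows afterwards.

We show that even a perfect estimator cannot replace the second stage. Consider matrices of norm at most 1 with at most one singular value below $1/\kappa$. A single row, chosen after the factorization, yields condition number at most $\kappa\sqrt{6n}$. Let
$$\chi=\frac{4\kappa^2}{(\kappa^2+1)^2}$$
and fix $\kappa>1$ and $0<\gamma\le1$. A deterministic one-pass rule that always leaves at least $(1+\gamma)\chi n$ columns unperturbed produces a condition number exponential in $n$ on some input (Theorem 5.2). The constant $\chi$ is exact. Another rule leaves $(1-\gamma)\chi n-O(\log n)$ columns unperturbed and achieves condition number $O(\kappa^2\gamma^{-3/2})$ (Theorem 6.1).

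Randomized rules can do much better. When at most $k$ singular values are below $1/\kappa$, we give a one-pass rule that adds $O(k\kappa^2\log(k/\eta))$ rows in expectation. It achieves condition number $O(\kappa\sqrt{n+k\kappa^2})$ except with probability $\eta\le 1/2$ (Theorem 6.4). For $\kappa\ge6$ and enough columns, we prove lower bounds of order $k\kappa^2$ on the expected number of rows and $\kappa^2\log(1/\eta)$ on the maximum number (Theorem 5.4). Thus randomization does not remove the factor $\kappa^2$.

The paper counts rows, and does not study running time or rounding errors. The matrices in the lower bounds are not required to be sparse.

## 2. Background

### 2.1. Perturbed QR Factorizations.

If the added rows form a matrix $B$, then $R^*R=A^*A+B^*B$. Since $B^*B$ is diagonal, the rows cause no fill. At most $\operatorname{rank}(B)$ eigenvalues of the pencil $(A^*A,R^*R)$ differ from 1 [1, Theorem 4.1], and exactly that many do when $R$ is nonsingular. These *runaway* eigenvalues determine the iteration bound of [1]. Our lower bounds therefore limit that guarantee. They are not lower bounds on the actual number of iterations, because runaways may cluster.

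Heath's method [11] makes a similar decision at each column, but it discards the column instead of perturbing it. Kahan's matrix [13] shows that a test based on the diagonal of $R$ can miss a tiny singular value. Incremental estimators [2] are more reliable, but [1, Section 6] observes that a missed dependency can still set off a cascade of useless perturbations. These observations concern particular tests. We are not aware of an earlier lower bound for this problem that covers all rules.

Methods that may return to earlier columns avoid the difficulty. Foster [8] and Chan [4] choose a column using the largest entry of an approximate null vector. Strong rank-revealing factorizations [10] isolate $k$ columns with a polynomial loss in the smallest singular value. Clark et al. [5] treat the offline selection problem by submodular optimization.

### 2.2. Online Sampling.

The closest work on irrevocable selection is that of Cohen, Musco and Pachocki [7], extended by Braverman et al. [3]. There the rows of a matrix arrive one at a time, and the algorithm keeps a subset that approximates the matrix. We also need to select rows, namely rows of the matrix of small right singular vectors of $A$. But its $j$th row depends on columns of $A$ that have not yet arrived, so these results do not apply directly.

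Our randomized rule borrows three ideas. Online ridge leverage scores, and the determinant bound on their sum, come from [7]. Analyzing a sample through a reweighting that is never computed is an idea of Cohen et al. [6]. Raising a nonpositive pivot is the basic step of modified Cholesky factorization [9].

The number $\chi$ is the constant of the Kantorovich inequality [12], and we adapt the usual proof of that inequality in Theorem 6.1. The randomized lower bounds use Yao's method [15] of averaging over inputs.

## 3. Preliminaries

We now fix the model and record two tools. Norms are spectral or Euclidean unless marked otherwise. We write $\operatorname{cond}(R)=\|R\|\,\|R^{-1}\|$, which is infinite if $R$ is singular. The matrix $P_T$ is the diagonal projector on the coordinates in $T$. Throughout, $\kappa>1$, $k\geq 1$, and
$$\varepsilon=\kappa^{-2},\qquad g=\frac{2}{1+\varepsilon},\qquad \chi=\varepsilon g^2,\qquad \rho=\frac1\chi-1=\frac{(\kappa-1/\kappa)^2}{4}.$$

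**Definition 3.1.** The class $\mathcal A(n,k,\kappa)$ consists of the complex matrices $A$ with $n$ columns such that $\|A\|\le1$ and $A^*A$ has at most $k$ eigenvalues smaller than $\varepsilon$.

A *one-pass rule* selects a set $T$ of *perturbed* columns. Whether $j\in T$ may depend on the parameters of the class and on the first $j$ columns of $A$. For a *randomized* rule it may also depend on coins that are independent of $A$. For each $j\in T$, the matrix $B$ has one row whose only nonzero is in column $j$. The output is a triangular $R$ with $R^*R=A^*A+B^*B$.

Our lower bounds allow arbitrary values for the nonzeros of $B$, even values chosen after the pass. Our algorithms use the value 1, so that $B^*B=P_T$.

The first stage of [1] also uses $\|A\|_1$ or $\|A\|_2$, but this information does not help against our examples. They are $n$-by-$n$, and we can put in front of them a diagonal block consisting of one unit column with $n$ equal entries. The two norms are then always $\sqrt n$ and 1.

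The next lemma reduces conditioning to a statement about small singular vectors.

**Lemma 3.2.** *Let $\|A\|\le1$, $G=A^*A$, and $0<\nu,\lambda\le1$. Let the orthonormal columns of $X$ span an invariant subspace of $G$, on whose orthogonal complement $G\succeq\nu I$. If $X^*P_TX\succeq\lambda I$ and $R^*R=G+P_T$, then $\operatorname{cond}(R)^2\le 6/(\lambda\nu)$.*

*Proof.* Write $x=Xc+y$ with $X^*y=0$. Then $\|y\|\le\|Ax\|/\sqrt\nu$, and
$$\sqrt\lambda\,\|c\|\le\|P_Tx\|+\|y\|\le\sqrt{2/\nu}\,\|Rx\|.$$
Hence $\|x\|^2\le3\|Rx\|^2/(\lambda\nu)$. Finally, $\|R\|^2\le2$. □

For $A\in\mathcal A(n,1,\kappa)$, perturb only the column in which a smallest right singular vector has its largest entry. The lemma, with $\lambda=1/n$ and $\nu=\varepsilon$, gives $\operatorname{cond}(R)\le\kappa\sqrt{6n}$.

**Theorem 3.3.** *(Matrix Chernoff bound, Tropp [14]) Let $Z_i$ be finitely many independent positive semidefinite matrices of order $d$, with $\|Z_i\|\le1/\Lambda$ and $\sum_i\mathbb EZ_i=I$. Then $\sum_iZ_i\succeq I/2$ with probability at least $1-de^{-\Lambda/8}$.*

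## 4. Spectral Theory of the Hard Matrices

All our lower bounds use one family of matrices. Their columns come in groups, and an approximate null vector is supported on a marked part of each group. The marks in a group are invisible until the next group begins.

**Definition 4.1.** Let $0<\theta<1$ and $\alpha=1/(1+\theta\rho)$. A *chain* of length $L\ge0$ consists of

1. a partition of $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_{L+1}$, called *groups*;
2. a real unit vector $w_t$ supported on each $I_t$, where we call $w_t(j)^2$ the *mass* of $j\in I_t$;
3. for each $t\le L$, a *marked* set $Y_t\subseteq I_t$ of total mass exactly $\alpha$.

For $t\le L$ put $y_t=\alpha^{-1}P_{Y_t}w_t$ and $z_t=(y_t-w_t)/\sqrt{\theta\rho}$. The *Gram matrix* of the chain is $G=H-bb^*$, where
$$H=\varepsilon g\Big(I+\rho\,w_1w_1^*+\sum_{t=1}^{L}\big[2\rho\,w_{t+1}w_{t+1}^*-\sqrt\rho\,(w_{t+1}z_t^*+z_tw_{t+1}^*)\big]\Big)$$
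and
$$b=\sum_{t=1}^{L+1}\beta_tw_t,\qquad \beta_t=\sqrt{(1-\theta)\theta^{t-1}/g}.$$

**Theorem 4.2.** *The Gram matrix of a chain has the following properties.*

1. *$0\prec G\preceq I$, and at most one eigenvalue of $G$ is smaller than $\varepsilon$.*
2. *For $j\in I_t$, the leading block of order $j$ is determined by $\kappa$, $\theta$, the first $t-1$ groups with their vectors and marked sets, and the entries of $w_t$ up to position $j$.*
3. *If $L\ge2$, then $\|G\|=1$, and some $x\ne0$ supported on $Y_1\cup\dots\cup Y_L$ satisfies $x^*Gx\le2\alpha\theta^L\|x\|^2$.*

*Proof.* We have $y_t^*w_t=1$ and $\|y_t\|^2=1+\theta\rho$. Thus $z_t$ is a unit vector supported on $I_t$ and orthogonal to $w_t$, and all the $w_t$ and $z_t$ together are orthonormal.

The plane with basis $(w_{t+1},z_t)$ is invariant under $H$, which acts on it as
$$\varepsilon g\begin{bmatrix}1+2\rho&-\sqrt\rho\\-\sqrt\rho&1\end{bmatrix}.$$
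Since $\varepsilon g^2(1+\rho)=1$, this matrix has trace $1+\varepsilon$ and determinant $\varepsilon$. Its eigenvalues are $\varepsilon$ and 1. The remaining eigenvalues of $H$ equal $1/g$ or $\varepsilon g$, so $\varepsilon I\preceq H\preceq I$.

Multiplication shows that $H^{-1}w_1=gw_1$ and $H^{-1}w_{t+1}=g(w_{t+1}+\sqrt\rho\,z_t)$. Therefore
$$b^*H^{-1}b=g\sum_{t\le L+1}\beta_t^2=1-\theta^{L+1}<1,$$
and $G$ is positive definite. We also have $G\preceq H\preceq I$, and the quadratic forms of $G$ and $H$ agree on $b^\perp$. This proves Claim 1.

For Claim 2, note that $z_t$ occurs only in products with $w_{t+1}$, which vanishes on the first $t$ groups. Also, $\beta_t$ does not depend on $L$.

We turn to Claim 3. The eigenvalue 1 of $H$ has multiplicity $L\ge2$. It therefore has an eigenvector orthogonal to $b$, and $\|G\|=1$. Let $x=g\sum_{t\le L}\beta_ty_t$. Because $\beta_{t+1}=\sqrt\theta\,\beta_t$, the formulas for $H^{-1}w_t$ give
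$$H^{-1}b=x+g\beta_{L+1}w_{L+1}.$$
Put $D=1-\theta^L$. Then $x^*b=D$ and $\|x\|^2=gD/\alpha\ge D/\alpha$. Moreover,
$$x^*Hw_{L+1}=-\varepsilon g\sqrt\rho\;x^*z_L=-\varepsilon g^2\rho\,\beta_{L+1}=-(1-\chi)\beta_{L+1}.$$
It follows that $x^*Hx=D+(1-\chi)(1-\theta)\theta^L$. Subtracting $D^2$ and using $1-\theta\le D$, we obtain
$$x^*Gx=D\theta^L+(1-\chi)(1-\theta)\theta^L\le2D\theta^L\le2\alpha\theta^L\|x\|^2.\qquad\square$$

We take $A$ to be the upper triangular Cholesky factor of $G$. It belongs to $\mathcal A(n,1,\kappa)$, and its first $j$ columns depend only on the data in Claim 2. If $L\ge2$ and $T$ contains no marked column, then $Bx=0$ and $\|R\|\ge1$. Hence
$$\operatorname{cond}(R)^2\ge\frac{1}{2\alpha\theta^L}.\tag{4.1}$$
Discarding the columns in $T$, as Heath's method does, leaves the same approximate null vector.

## 5. Lower Bounds on the Number of Rows

### 5.1. Deterministic Rules.

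Claim 2 of Theorem 4.2 allows an adversary to build a chain while the rule is running. The adversary chooses the mass of each column after seeing the previous decisions, and takes the entries of $w_t$ to be nonnegative.

A group begins with columns that we call *offers*. Let $u$ be the total mass of the unperturbed offers in the current group, and let $p$ be the total mass of the perturbed ones. The adversary will maintain
$$u\le\alpha,\qquad p\le1-\alpha.\tag{5.1}$$
When $u=\alpha$, or when the next column is the $n$th, the adversary ends the group with a *closing column* of mass $1-u-p$. If this is column $n$, the group is $I_{L+1}$. Otherwise the unperturbed offers become the marked set, and a new group begins. No marked column is ever perturbed, so (4.1) holds whenever $L\ge2$.

It remains to choose the masses so that the chain is long. For large $\kappa$, equal masses suffice.

**Theorem 5.1.** *Suppose that $\rho>n$, and that a deterministic one-pass rule guarantees $\operatorname{cond}(R)\le\tau$ on $\mathcal A(n,1,\kappa)$. Then on some matrix in the class it leaves at most $4+4\ln\tau/\ln(\rho/n)$ columns unperturbed.*

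*Proof.* Take $\theta=n/\rho$, so that $\alpha=1/(n+1)$, and give every offer mass $\alpha$. Then (5.1) holds. Each group contains at most two unperturbed columns, for a total of at most $2L+2$. By (4.1), either $L\le1$ or
$$\tau^2\ge\frac{n+1}{2}\Big(\frac\rho n\Big)^L.\tag{5.2}$$
In both cases $L\le1+2\ln\tau/\ln(\rho/n)$. □

To reach the exact threshold, the adversary raises the mass after each unperturbed offer and lowers it after each perturbed one.

**Theorem 5.2.** *Let $\kappa>1$ and $0<\gamma\le1$. For every deterministic one-pass rule there is a real $A\in\mathcal A(n,1,\kappa)$ on which either the rule leaves fewer than $(1+\gamma)\chi n$ columns unperturbed, or*
$$\operatorname{cond}(R)\ge\frac23\exp\Big(\frac{\gamma^4\chi(1-\chi)\,n}{6144}\Big).$$

*Proof.* Let $\delta=\gamma/16$ and $\theta=1-\delta$. Within a group, define the *credit*
$$C=\delta\theta\rho\alpha+\theta^2\rho\,u-p,$$
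and give the next offer the mass $\min(\delta\chi C,\ \alpha-u)$.

A perturbed offer multiplies $C$ by at least $1-\delta\chi$, and an unperturbed offer increases it. Hence $C$ stays positive. Since $u\le\alpha$,
$$C+p\le(\delta\theta+\theta^2)\rho\alpha=\theta\rho\alpha=1-\alpha.$$
This proves (5.1). It also shows that $C$ never exceeds $1/\delta$ times its initial value.

Suppose that group $t$ has $r_t$ perturbed columns and $s_t$ unperturbed ones. All but at most two of the latter are offers of mass $\delta\chi C$. The exceptions are the closing column and the offer that brings $u$ to $\alpha$. Each unperturbed offer of mass $\delta\chi C$ multiplies $C$ by $1+\theta^2\delta\chi\rho$. Since $\chi\rho=1-\chi$,
$$\ln(1+\theta^2\delta\chi\rho)\ge\theta^3\delta\chi\rho,\qquad -\ln(1-\delta\chi)\le\delta\chi/\theta.$$
Comparing the final credit with the initial one gives
$$(s_t-2)\,\theta^3\delta\chi\rho\le r_t\,\delta\chi/\theta+\ln(1/\delta).$$
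For $\delta\le1/16$ we have $2\delta^2+\delta\ln(1/\delta)/\theta^3<1/4$. Therefore
$$s_t\le\frac{r_t}{\theta^4\rho}+\frac{1}{4\delta^2(1-\chi)}.\tag{5.3}$$

Let $s=\sum_ts_t$ and $r=n-s$, and assume that $s\ge(1+\gamma)\chi n$. Then $r\le\rho\chi n\le\rho s/(1+\gamma)$. Also,
$$(1+\gamma)\theta^4\ge(1+\gamma)(1-\gamma/4)\ge1+\gamma/2,$$
so $r/(\theta^4\rho)\le(1-\gamma/3)s$. Summing (5.3) over the $L+1$ groups yields
$$\delta(L+1)\ge\tfrac43\gamma\delta^3(1-\chi)s\ge\gamma^4\chi(1-\chi)n/3072.$$

Finally, $\operatorname{cond}(R)^2\ge\theta^{-L}/2$. This follows from (4.1) when $L\ge2$, and it is trivial when $L\le1$. The inequality $\theta^{-L}/2\ge\frac{15}{32}e^{\delta(L+1)}$ completes the proof. □

The argument works for any sequence of decisions. It therefore extends to rules that look a few columns ahead, if we allow a few more small singular values.

**Corollary 5.3.** *Suppose that $d$ divides $n$, and that a deterministic rule decides on column $j$ after seeing the columns up to $j+d-1$. Then Theorem 5.2 holds with $A\in\mathcal A(n,d,\kappa)$ and with $n/d$ in place of $n$ in the exponent.*

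*Proof.* Run $d$ adversaries on mutually orthogonal sets of columns, one for each residue class modulo $d$. Each learns the decision on its current column before it must reveal the next. If at least $(1+\gamma)\chi n$ columns are unperturbed, then one chain has at least $(1+\gamma)\chi n/d$ of them. Apply the preceding proof to that chain. □

### 5.2. Randomized Rules.

Against a randomized rule the matrix must be fixed in advance, so we choose the marks at random.

**Theorem 5.4.** *Let $\kappa\ge6$, $\tau\ge1$, $0<\eta<1$, and $L=\lceil2\log_2\tau\rceil+2$. Suppose that on every $A\in\mathcal A(n,k,\kappa)$ a one-pass rule achieves $\operatorname{cond}(R)\le\tau$ with probability at least $1-\eta$.*

1. *If $n\ge kL\kappa^2$, then $\mathbb E|T|\ge(1-\eta)k\kappa^2/9$ on some matrix in the class.*
2. *If the rule never adds more than $r\ge1$ rows and $n\ge L(2r+\kappa^2)$, then $r\ge\kappa^2\ln(1/\eta)/36$.*

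*Proof.* Let $q=\lfloor\rho/2\rfloor+1$ and $\theta=(q-1)/\rho\le1/2$. Then $\alpha=1/q$, $q\ge5$, and $\kappa^2/9\le q\le\kappa^2-1$.

Given an integer $d\ge1$, form a chain whose first $L$ groups each have $qd$ columns of equal mass, and whose last group has one column. Choose the sets $Y_t$ independently and uniformly among the $d$-element subsets of their groups. By Theorem 4.2, the decisions up to the end of group $t$ are independent of $Y_t$. If the rule misses all the marks, then (4.1) gives $\operatorname{cond}(R)^2\ge2^{L-1}>\tau^2$. The same holds when the chain is a diagonal block of a larger matrix.

For Claim 1, take the direct sum of $k$ independent chains with $d=1$ and an identity matrix. Success requires a perturbed marked column in every chain. The expected number of perturbed marked columns is at most $\mathbb E|T|/q$. Hence $\mathbb E|T|\ge(1-\eta)kq$ on average over the inputs, and therefore on some input.

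For Claim 2, take one chain with $d=\lceil2r/q\rceil$, again padded by an identity matrix. Condition on the coins and on $Y_1,\dots,Y_{t-1}$. This determines $T\cap I_t$. If its size is $r_t$, then it misses $Y_t$ with probability
$$\prod_{i=0}^{r_t-1}\Big(1-\frac{d}{qd-i}\Big)\ge\Big(1-\frac2q\Big)^{r_t}.$$
By backward induction on $t$, the conditional probability of missing all of $Y_t,\dots,Y_L$ is at least $(1-2/q)^{r-r_1-\dots-r_{t-1}}$. At $t=1$ this gives $\eta\ge(1-2/q)^r\ge e^{-4r/q}$. □

## 6. Algorithms for Perturbing in One Pass

### 6.1. Reaching the Deterministic Threshold.

The rule in this subsection waits until an approximate null vector $v$ appears. From then on, each new column reveals one entry of a residual of $v$. It turns out to be enough to leave slightly less than a fraction $\chi$ of the squared norm of this residual on unperturbed columns.

**Theorem 6.1.** *Let $\kappa>1$ and $0<\gamma\le1$. There is a deterministic one-pass rule that, on every $A\in\mathcal A(n,1,\kappa)$, leaves at least*
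$$(1-\gamma)\chi n-O\big(\gamma^{-1}\log(2n\kappa/\gamma)\big)$$
*columns unperturbed and achieves $\operatorname{cond}(R)\le111\,\kappa^2\gamma^{-3/2}$. The implied constant is absolute.*

*Proof.* Let $G=A^*A$, and set
$$\delta=\gamma/4,\qquad\mu=\delta\varepsilon/2,\qquad\varphi=(1-\gamma)\chi,\qquad\zeta=\delta\chi\mu^2/(8n).$$
The rule perturbs nothing while the leading blocks of $G-\mu I$ are positive definite. If they all are, then $\operatorname{cond}(R)^2\le1/\mu$ and we are done. Otherwise it perturbs the first column $j$ at which definiteness fails.

There is a unit vector $v$, supported on the first $j$ positions, such that $w=(G-\mu I)v$ vanishes before position $j$. The number $v^*w$ is a positive multiple of the $j$th pivot of $G-\mu I$, so $v^*w\le0$. For $i>j$, the entry $w_i$ is known when column $i$ arrives, and $|w_i|\le1$.

A column $i>j$ with $|w_i|^2\le\zeta$ is left unperturbed. The other columns are put in classes according to the interval $(\zeta(1+\delta)^{l-1},\zeta(1+\delta)^l]$ that contains $|w_i|^2$. The $h$th member of a class is left unperturbed exactly when $\lfloor\varphi h\rfloor>\lfloor\varphi(h-1)\rfloor$.

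A class of size $h$ thus has $\lfloor\varphi h\rfloor$ unperturbed members. There are $O(\gamma^{-1}\log(2n\kappa/\gamma))$ classes, which gives the stated count. The set $S$ of unperturbed columns after $j$ satisfies
$$\|P_Sw\|^2\le(1+\delta)\varphi\|w\|^2+n\zeta.\tag{6.1}$$

We now bound the condition number. Let $\lambda$ be the smallest eigenvalue of $G$. If $\lambda>\mu/2$, then $\operatorname{cond}(R)^2\le4/\mu$, which is within the stated bound. So assume that $\lambda\le\mu/2$. Write $v=cx+y$, where $x$ is a unit eigenvector for $\lambda$, $c\ge0$, and $y\perp x$. From $\varepsilon\|y\|^2\le v^*Gv\le\mu$ we get $c^2\ge1/2$. Hence $\|w\|^2\ge c^2(\mu-\lambda)^2\ge\mu^2/8$, and (6.1) gives
$$\|P_Sw\|^2\le\big((1+\delta)(1-4\delta)+\delta\big)\chi\|w\|^2\le(1-\delta)^2\chi\|w\|^2.\tag{6.2}$$

Put $m=c^2(\mu-\lambda)$. The inequality $v^*w\le0$ says that $y^*(G-\mu I)y\le m$. On $x^\perp$ we have $(G-\varepsilon I)(I-G)\succeq0$. Expanding this product in powers of $G-\mu I$ gives
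$$\|(G-\mu I)y\|^2+(\varepsilon-\mu)(1-\mu)\|y\|^2\le(1+\varepsilon-2\mu)\,m.$$
We add $c^2(\mu-\lambda)^2\le\mu m$ and use $(\varepsilon-\mu)(1-\mu)\ge\varepsilon(1-\delta/2)^2$ to obtain
$$\|w\|^2+\varepsilon(1-\delta/2)^2\|y\|^2\le(1+\varepsilon)m.$$
Consequently,
$$\|w\|^2\le2m,\qquad\sqrt\chi\,(1-\delta/2)\,\|w\|\,\|y\|\le m,\tag{6.3}$$
where the second bound uses the inequality of arithmetic and geometric means.

The vector $w$ is supported on $T\cup S$. On $S$ the vector $v$ vanishes, so $cx=-y$ there. By (6.2) and (6.3),
$$m=-c\,x^*w=-c\,x^*P_Tw+y^*P_Sw\le c\,\|P_Tx\|\sqrt{2m}+\frac{1-\delta}{1-\delta/2}\,m.$$
The last fraction is at most $1-\delta/2$. Thus
$$\|P_Tx\|^2\ge\delta^2(\mu-\lambda)/8\ge\delta^3\varepsilon/32.$$
Lemma 3.2 with $\nu=\varepsilon$ gives $\operatorname{cond}(R)^2\le192/(\delta^3\varepsilon^2)=12288\,\kappa^4/\gamma^3$. □

### 6.2. Scoring the Columns.

The randomized rule samples columns according to deterministic scores. We compute them by repairing a shifted Gram matrix with dense rank-one updates. These updates serve only to define the scores, and they do not enter $R$.

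Let $G=A^*A$, $\mu=\varepsilon/2$, and $\sigma=\sqrt\mu/2$. Start with $N=G-\mu I$ and process $j=1,\dots,n$. If the leading block of $N$ of order $j$ is positive definite, do nothing. Otherwise call $j$ *critical* and perform two steps.

(a) Increase $N_{jj}$ by the least amount that makes this block positive semidefinite. Let $v$ be a unit null vector of the block, padded with zeros.

(b) Set $w=Nv/\sigma$, and add $(\sigma v-w)(\sigma v-w)^*$ to $N$.

By induction the block of order $j-1$ is positive definite, so the null space in (a) is one-dimensional. The vector $w$ vanishes in the first $j$ positions. Step (b) therefore adds $\sigma^2vv^*$ to the block of order $j$ and makes it positive definite.

Let $J$ be the set of critical indices. Let $V$ and $W$ have the vectors $v$ and $w$ as columns, in order of creation. Let $r_i$ be the $i$th row of $\bar W=(I-P_J)W$. The scores are $\ell_j=1$ for $j\in J$, and
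$$\ell_j=r_j\Big(I+\sum_{i\le j}r_i^*r_i\Big)^{-1}r_j^*\qquad\text{for }j\notin J.$$

**Lemma 6.2.** *For $A\in\mathcal A(n,k,\kappa)$, the following hold.*

1. *The score $\ell_j$ depends only on the first $j$ columns of $A$.*
2. *$\sum_j\ell_j\le8k$.*
3. *There is a matrix $K\succeq0$ with $K_{jj}\le\ell_j$ for all $j$ and $G+K\succeq(\varepsilon/24)I$.*

*Proof.* By induction on the updates, the leading block of $G$ of order $j$ determines the first $j$ entries of all the vectors created up to step $j$. Vectors $w$ created later vanish in these positions and do not affect $\ell_j$. This gives Claim 1.

We next show that $V$ has orthonormal columns. We maintain the invariant that $Nv_i=\sigma^2v_i$ for every $v_i$ created so far. Step (a) preserves it, because the earlier vectors vanish in position $j$. They are also orthogonal to the new $w$, since the supports are disjoint. Hence, before step (b),
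$$\sigma^2v_i^*v=v_i^*Nv=\sigma v_i^*w=0.$$
So step (b) preserves the invariant for the earlier vectors. It also establishes it for the new one, because afterwards $Nv=\sigma w+\sigma(\sigma v-w)=\sigma^2v$.

Let $h=|J|$ and $U=\sigma V-W$. A subscript $l-1$ on a matrix denotes its first $l-1$ columns. After step (a) at the $l$th critical index,
$$N=G-\mu I+E+U_{l-1}U_{l-1}^*,$$
where $E\succeq0$ is diagonal and supported on $J$. With $c=U_{l-1}^*v_l$, the equation $v_l^*Nv_l=0$ implies
$$v_l^*Gv_l+\|c\|^2\le\mu.\tag{6.4}$$
Thus $(h-k)\varepsilon\le\operatorname{tr}(V^*GV)\le h\mu$, and $h\le2k$.

To bound the scores, rewrite $\sigma w_l=Nv_l$ as
$$w_l+W_{l-1}c/\sigma=(G-\mu I)v_l/\sigma+V_{l-1}c+Ev_l/\sigma.$$
Multiplication by $I-P_J$ removes the last term. The resulting $h$ equations have the form $\bar W\Theta=F$, where $\Theta$ is unit upper triangular. By (6.4), each column of $\Theta$ has squared norm at most $1+\mu/\sigma^2=5$. Since $G^2\preceq G$ and $\mu\le1/2$,
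$$\|(G-\mu I)v_l\|^2\le(1-2\mu)\,v_l^*Gv_l+\mu^2\le\mu.$$
Each column of $F$ therefore has squared norm at most $(2+\sqrt\mu)^2<8$. Hadamard's inequality gives
$$\det(I+\bar W^*\bar W)=\det(\Theta^*\Theta+F^*F)\le13^h.$$
Let $\Delta_j=\det(I+\sum_{i\le j}r_i^*r_i)$. For $j\notin J$ we have $\ell_j=1-\Delta_{j-1}/\Delta_j\le\ln(\Delta_j/\Delta_{j-1})$. Hence $\sum_j\ell_j\le h(1+\ln13)\le8k$, which is Claim 2.

For Claim 3, take
$$K=P_J+\bar W(I+\bar W^*\bar W)^{-1}\bar W^*.$$
Its diagonal is bounded by the scores, because $\sum_{i\le j}r_i^*r_i\preceq\bar W^*\bar W$. The final $N$ is positive definite. So if $y$ vanishes on $J$, then
$$2\sigma\|y\|\le\big(\|Ay\|^2+\|\sigma V^*y-\bar W^*y\|^2\big)^{1/2},$$
and the triangle inequality gives
$$\sigma\|y\|\le\big(\|Ay\|^2+\|\bar W^*y\|^2\big)^{1/2}.\tag{6.5}$$

Given any $x$, let $y=(I+\bar W\bar W^*)^{-1}(I-P_J)x$. This vector vanishes on $J$, and $x-y=P_Jx+\bar W\bar W^*y$ is an orthogonal sum. Substitution shows that $x^*Kx=\|x-y\|^2+\|\bar W^*y\|^2$. By (6.5) and $\|A\|\le1$,
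$$\sigma\|x\|\le\big(\|Ax\|^2+\|\bar W^*y\|^2\big)^{1/2}+(1+\sigma)\|x-y\|.$$
Since $1+(1+\sigma)^2<3$, the Cauchy-Schwarz inequality yields $\sigma^2\|x\|^2\le3\,x^*(G+K)x$. Claim 3 follows from $\sigma^2=\varepsilon/8$. □

### 6.3. Sampling the Columns.

The scores need not dominate the leverage scores of the small singular vectors, so the usual sampling argument does not apply to them. The next lemma shows that a multiple of the scores does dominate after a reweighting, and it bounds what the reweighting costs. We prove it in the Appendix.

**Lemma 6.3.** *Let $X$ have orthonormal columns and rows $x_j$. Suppose that $K\succeq0$ and $X^*KX\succeq\nu I$ with $\nu>0$. Let $u_j\ge2K_{jj}/\nu$ and $\mathcal I=\{j:u_j>0\}$, and let $p_j>0$ for $j\in\mathcal I$. Then there are weights $0<\omega_j\le p_j$ such that $M=\sum_{j\in\mathcal I}\omega_jx_j^*x_j$ is nonsingular and*
$$\omega_j\,x_jM^{-1}x_j^*\le u_j\quad(j\in\mathcal I),\qquad\operatorname{tr}M^{-1}\le\sum_{j\in\mathcal I}u_j/p_j.$$

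**Theorem 6.4.** *Let $\kappa>1$ and $0<\eta\le1/2$. Perturb each column $j$ independently with probability*
$$p_j=\min\big(1,\ 768\,\kappa^2\ell_j\ln(k/\eta)\big).$$
*This is a one-pass rule. On every $A\in\mathcal A(n,k,\kappa)$ it adds at most $6144\,k\kappa^2\ln(k/\eta)$ rows in expectation, and with probability at least $1-\eta$,*
$$\operatorname{cond}(R)\le24\,\kappa\sqrt{n+768\,k\kappa^2}.$$

*Proof.* The one-pass property and the expected number of rows follow from Lemma 6.2.

Let $\nu=\varepsilon/48$. Let the columns of $X$ be orthonormal eigenvectors for all the eigenvalues of $G$ that are smaller than $\nu$. There are at most $k$ of them. If there are none, then $\operatorname{cond}(R)^2\le2/\nu$ and we are done. Otherwise, the matrix $K$ of Lemma 6.2 satisfies $X^*KX\succeq\nu I$.

Apply Lemma 6.3 with $u_j=2\ell_j/\nu=96\kappa^2\ell_j$. Writing $\Lambda=8\ln(k/\eta)\ge1$, we have $p_j=\min(1,\Lambda u_j)$. Hence
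$$\operatorname{tr}M^{-1}\le\sum_{j\in\mathcal I}\max(u_j,1/\Lambda)\le\Gamma,\qquad\text{where }\Gamma=n+768\,k\kappa^2.$$

For $j\in\mathcal I$, let $Z_j=(\omega_j/p_j)M^{-1/2}x_j^*x_jM^{-1/2}$ if $j\in T$, and let $Z_j=0$ otherwise. These matrices are independent, and their expectations sum to $I$. If $p_j<1$, then $\|Z_j\|\le u_j/p_j=1/\Lambda$. If $p_j=1$, then $Z_j$ is deterministic, and we split it into equal pieces of norm at most $1/\Lambda$. By Theorem 3.3, with probability at least $1-ke^{-\Lambda/8}=1-\eta$,
$$X^*P_TX\succeq\sum_{j\in T}\frac{\omega_j}{p_j}x_j^*x_j\succeq\frac12M\succeq\frac1{2\Gamma}I.$$
Lemma 3.2 now gives $\operatorname{cond}(R)^2\le12\Gamma/\nu=576\,\kappa^2\Gamma$. □

We can stop adding rows once their number reaches twice the bound on its expectation. By the scalar Chernoff bound, this adds at most $\eta$ to the failure probability. Together with Theorem 5.4, this shows that for fixed $k$ the optimal worst-case number of rows is $\Theta(\kappa^2\log(1/\eta))$. This conclusion assumes that $\kappa\ge6$ and $\eta\le1/2$, that the target $\tau$ is at least the bound of Theorem 6.4, and that $n$ exceeds a sufficiently large constant times $\kappa^2\log(1/\eta)\log\tau$.

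## 7. Numerical Examples

The numbers in this section come from evaluating our bounds, not from experiments.

### 7.1. The Threshold.

The asymptotic fraction of columns that a deterministic rule must perturb is $1-\chi$. It is $36\%$ for $\kappa=2$, about $96\%$ for $\kappa=10$, and about $99.96\%$ for $\kappa=100$. We have not optimized the constant in the exponent of Theorem 5.2, so that theorem is informative only for very large $n$.

### 7.2. A Finite Instance.

Theorem 5.1 applies at ordinary sizes. Take $n=10^6$ and $\kappa=10^5$. For any matrix in $\mathcal A(n,1,\kappa)$, one row chosen after the factorization gives $\operatorname{cond}(R)<2.5\times10^8$.

Suppose that a deterministic one-pass rule guarantees only $\operatorname{cond}(R)\le10^{16}$. Here $\rho/n>2499$, and $5\times10^5\times2499^8>10^{32}$. Inequality (5.2) therefore forces $L\le7$. On some input, the rule perturbs all but at most 16 of the million columns.

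## 8. Conclusions

We have measured the cost of choosing the perturbations of [1] during the factorization. With one small singular value, deterministic rules must perturb asymptotically a fraction $((\kappa^2-1)/(\kappa^2+1))^2$ of the columns, and any larger fraction suffices. Randomized rules can use a number of rows that does not depend on $n$. For large enough $n$, that number still grows like $\kappa^2$. A worst-case row count that depends only on the numerical nullity thus requires access to later columns, such as the second stage of [1] provides.

Three questions remain. At constant failure probability, our randomized bounds differ by a factor of order $\log k$. The deterministic lower bound holds for every $k$, but we have shown it to be sharp only for $k=1$. Finally, we do not know how the threshold changes when the sparsity pattern is restricted.

## Appendix: Proof of Lemma 6.3

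Since $K\succeq0$, its rows and columns outside $\mathcal I$ vanish. Delete them, together with the corresponding rows of $X$. This leaves $X^*KX$ unchanged, and now $X^*X\preceq I$.

We begin with a bound that holds for arbitrary positive weights. Let $\Omega=\operatorname{diag}(\omega_j)$, $M=X^*\Omega X$, and $F=(X^*KX)^{-1}X^*K^{1/2}$. Then $FF^*=(X^*KX)^{-1}$, so $\|F\|^2\le1/\nu$. The matrix $FK^{1/2}\Omega^{-1/2}$ is a left inverse of $\Omega^{1/2}X$, so $M$ is nonsingular. The pseudoinverse has the smallest Frobenius norm among all left inverses. Therefore
$$\operatorname{tr}M^{-1}\le\|FK^{1/2}\Omega^{-1/2}\|_{\mathrm F}^2\le\frac1\nu\sum_j\frac{K_{jj}}{\omega_j}\le\frac12\sum_j\frac{u_j}{\omega_j}.\tag{A.1}$$

Let $\Gamma_0=\sum_ju_j/p_j$, and consider the nonempty compact convex set
$$\mathcal D=\Big\{t\in\mathbb R^{\mathcal I}:\ t_j\ge u_j/p_j\text{ for all }j,\ \ \sum_jt_j\le2\Gamma_0\Big\}.$$
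For $t\in\mathcal D$, let $M(t)$ be the matrix $M$ with weights $\omega_j=u_j/t_j$. By (A.1), $\operatorname{tr}M(t)^{-1}\le\Gamma_0$. Define the continuous map
$$\Phi(t)_j=u_j/p_j+x_jM(t)^{-1}x_j^*.$$
Because $X^*X\preceq I$, we have $\sum_j\Phi(t)_j\le\Gamma_0+\operatorname{tr}M(t)^{-1}\le2\Gamma_0$. Thus $\Phi$ maps $\mathcal D$ into itself, and by Brouwer's theorem it has a fixed point $t$.

At this point $t_j\ge u_j/p_j$ and $t_j\ge x_jM(t)^{-1}x_j^*$. The weights $\omega_j=u_j/t_j$ therefore satisfy $\omega_j\le p_j$ and $\omega_jx_jM^{-1}x_j^*\le u_j$. We have already shown that $\operatorname{tr}M^{-1}\le\Gamma_0$. □
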